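\documentclass[11pt,letterpaper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem*{ass}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bR}{\mathbb{R}}
\DeclareMathOperator{\tr}{tr}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\uH}{\underline{H}}
\newcommand{\oH}{\overline{H}}
\newcommand{\sX}{\mathsf{X}}
\newcommand{\sZ}{\mathsf{Z}}
\newcommand{\sW}{\mathsf{W}}
\newcommand{\sN}{\mathsf{N}}
\newcommand{\sU}{\mathsf{U}}
\newcommand{\sV}{\mathsf{V}}
\newcommand{\sy}{\mathsf{y}}
\newcommand{\se}{\mathsf{e}}

\begin{document}
\title{Forecasting dynamic factor and VARMA models with unknown parameters: minimax risk, dimension reduction and a nonlinear matrix equation}
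\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A fixed number of components of a $d$-vector series following a dynamic factor or reduced-rank VARMA model are to be forecast from $T$ observations. The loadings and the error covariance are unknown, and $d$ is proportional to $T$. For Gaussian series, the limiting minimax risk is determined exactly, at all horizons and for general bowl-shaped losses. It equals the risk in a model of fixed dimension with known parameters, where the dynamic part of the series is observed in additional white noise. The precision of this noise is the maximal solution of a nonlinear matrix equation. The risk is attained by one explicit forecast that uses neither the number of factors nor their dynamics. The bound on the mean squared error of this forecast is also proved for non-Gaussian series.
\end{abstract}

\section{Introduction}

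Consider a $d$-vector time series $\{X_t\}$ generated by the dynamic factor model (DFM)
\begin{equation}\label{DFM}
X_t=\Lambda f_t+\epsilon_t,\qquad f_t=\sum_{i=1}^p\Phi_if_{t-i}+\eta_t .
\end{equation}
The $r$ factors $f_t$ form a stable vector autoregression (VAR), and $\Lambda$ is the $d\times r$ matrix of loadings. The white noise series $\{\epsilon_t\}\sim\mathrm{WN}(0,\Sigma_\epsilon)$ and $\{\eta_t\}\sim\mathrm{WN}(0,\Sigma_\eta)$ are uncorrelated, with positive definite covariances. No other structure is imposed on $\Sigma_\epsilon$.

\citet{bpp} showed that \eqref{DFM} has a vector autoregressive moving average (VARMA) form
\begin{equation}\label{VARMA}
X_t=\sum_{i=1}^p\wt\Phi_iX_{t-i}+\zeta_t+\sum_{i=1}^p\Theta_i\zeta_{t-i},\qquad \{\zeta_t\}\sim\mathrm{WN}(0,\Sigma_\zeta),
\end{equation}
with coefficients of reduced rank. They obtained the moving average part as the maximal solution of a system of nonlinear matrix equations (NMEs), and reduced the computation of the best linear predictor to dimension $r$. This reduction takes $\Lambda$ and $\Sigma_\epsilon$ as known. In applications they must be learned from $X_1,\dots,X_T$, with $d$ often comparable to $T$. How well can one forecast then, and does any reduction to fixed dimension remain?

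Existing theory answers the first question in part. With strong factors and restrictions on $\Sigma_\epsilon$, principal component forecasts are asymptotically as good as those using the true factors \citep{sw,bn}. With weak factors, principal components are inconsistent \citep{onatski}. Autocovariances can improve on them, and convergence rates are available for such methods \citep{ly,lyu} and for reduced-rank VAR estimators \citep{basu,alquier}. When $d/T$ has a positive limit, however, estimation can add a constant to the forecast error, and rates do not identify the best constant. The closest exact result we know is that of \citet{dicker}, for equivariant prediction in a linear regression with independent observations and unknown predictor covariance.

We answer both questions for forecasts of any fixed set of components. Suppose $d/T\to\gamma<1$. We prove that not knowing the parameters costs exactly as much as observing the dynamic part of $\{X_t\}$ in extra white noise. The precision matrix $H$ of this noise is the maximal solution of the $r\times r$ equation
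\begin{equation}\label{NME}
\left(\frac1{2\pi}\int_{-\pi}^{\pi}\big(\Psi(\theta)+H\big)^{-1}d\theta\right)^{-1}=I_r+\frac{H}{1-\gamma},
\end{equation}
where $\Psi$ is a block of an inverse spectral density defined below. For Gaussian series, no forecast does better in the worst case, even if it is nonlinear and is given the factor dynamics. One explicit forecast, built from products of sample autoregression matrices, attains the bound for all the models at once. Its mean squared error obeys the same bound without Gaussianity. If $\gamma\geq1$, the other components are of no use in the worst case.

Section \ref{s-prelim} puts the models in a common form and defines the risk and the forecast. Section \ref{s-nme} studies \eqref{NME}. Section \ref{s-red} gives statistical meaning to the two iterations that solve it. The main theorem and its consequences are in Section \ref{s-main}, followed by conclusions in Section \ref{s-conc}. The appendices contain the proofs.

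\section{Preliminaries}\label{s-prelim}

We write $\int g$ for $(2\pi)^{-1}\int_{-\pi}^\pi g(\theta)d\theta$, and scale spectral densities so that $\int S$ is the covariance at lag zero. The positive semidefinite ordering is $\preceq$. The norms $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms.

\subsection{Canonical Form of DFM and VARMA Models}\label{s-canon}

Let $y_t$ consist of the first $k\geq1$ components of $X_t$, called the targets. Let $\mathcal A_d$ be the set of invertible $d\times d$ matrices whose first $k$ rows are $(I_k,0)$. We consider series of the form
\begin{equation}\label{canon}
X_t=A\begin{pmatrix}Z_t\\N_t\end{pmatrix},\qquad Z_t=\begin{pmatrix}y_t\\W_t\end{pmatrix}\in\bR^{k+r},\qquad A\in\mathcal A_d,
\end{equation}
where $\{N_t\}\sim\mathrm{WN}(0,I_{d-k-r})$ is uncorrelated with the stationary series $\{Z_t\}$. Such decompositions go back to \citet{pb}. By changing $A$, we normalize $W_t$ so that
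\begin{equation}\label{norm}
\E W_tW_t'=I_r,\qquad \E W_ty_t'=0 .
\end{equation}
The following is assumed throughout. The coefficients and distributions may depend on $T$, but the constants may not.

\begin{ass}
The dimensions $k,r$ are fixed and $d/T\to\gamma\in(0,\infty)$. Moreover,
\begin{equation}\label{linear}
Z_t=\sum_{j\geq0}C_je_{t-j},\quad N_t=De_t,\qquad DD'=I,\quad C_jD'=0,\quad \|C_j\|\leq c\varrho^j,\quad \varrho<1 .
\end{equation}
Here $e_t$ has dimension $d+O(1)$. Its entries $e_{it}$ are independent over $i$ and $t$, with mean zero, variance one and uniformly bounded moments of each order. The spectral density $S_T$ of $\{Z_t\}$ converges uniformly to an everywhere positive definite function $S$.
\end{ass}

The model is called Gaussian if the $e_{it}$ are Gaussian. We denote the blocks of $S$ by $S_{yy},S_{yw},S_{wy},S_{ww}$, and set
\begin{equation}\label{Psi}
\Psi=(S^{-1})_{ww}=\big(S_{ww}-S_{wy}S_{yy}^{-1}S_{yw}\big)^{-1}.
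\end{equation}

To put the DFM in this form, partition $X_t,\epsilon_t,\Lambda,\Sigma_\epsilon$ into targets (index 1) and the rest (index 2). Then
\[
\wt X_t:=X_{2t}-\Sigma_{21}\Sigma_{11}^{-1}y_t=\wt\Lambda f_t+\wt\epsilon_t,
\]
where $\wt\epsilon_t$ is uncorrelated with $\epsilon_{1t}$ and has covariance $\wt\Sigma$, say. Suppose that
\[
\Omega:=\wt\Lambda'\wt\Sigma^{-1}\wt\Lambda=\Lambda'\Sigma_\epsilon^{-1}\Lambda-\Lambda_1'\Sigma_{11}^{-1}\Lambda_1
\]
is invertible. Then
\begin{equation}\label{core}
y_t=\Lambda_1f_t+\epsilon_{1t},\qquad \bar f_t:=\Omega^{-1}\wt\Lambda'\wt\Sigma^{-1}\wt X_t=f_t+\nu_t,\qquad \{\nu_t\}\sim\mathrm{WN}(0,\Omega^{-1}).
\end{equation}
Let $W_t$ be the standardized residual from regressing $\bar f_t$ on $y_t$. Let $N_t=G\wt X_t$, where $G\wt\Lambda=0$ and $G\wt\Sigma G'=I_{d-k-r}$. This gives \eqref{canon}.

The Assumption holds if $\epsilon_t$ and $\eta_t$ are linear images of disjoint blocks of $e_t$, the matrices $\Phi_i,\Sigma_\eta,\Lambda_1,\Sigma_{11}$ are fixed, and $\Omega^{-1}$ converges. The limit of $\Omega^{-1}$ is zero for strong factors and positive definite for weak factors. In the Gaussian case, letting $A$ range over $\mathcal A_d$ amounts to letting $(\Lambda,\Sigma_\epsilon)$ range over \emph{all} pairs with the given $\Lambda_1$, $\Sigma_{11}$ and $\Omega$. By \eqref{core}, all these models have the same forecast error when the parameters are known.

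A stable VARMA model \eqref{VARMA} also has the form \eqref{canon} if each coefficient equals $\Lambda M\Lambda_*'$ for some $M$, with common $d\times r_0$ matrices $\Lambda,\Lambda_*$. Take $r=2r_0$ and $N_t=GX_t=G\zeta_t$, where $G\Sigma_\zeta G'=I$ and $G$ annihilates $\Lambda$, $\Sigma_\zeta\Lambda_*$ and the first $k$ columns of $\Sigma_\zeta$. The entries of $Z_t$ are a basis of the combinations $b'X_t$ with $G\Sigma_\zeta b=0$.

\subsection{Candidate Risk and Candidate Forecast}\label{s-cand}

Fix a horizon $\tau\geq1$ and put $Y_t=(y_{t+1}',\dots,y_{t+\tau}')'$. We forecast $Y_T$ from $X_1,\dots,X_T$. A \emph{loss} is a continuous function $\ell:\bR^{k\tau}\to[0,\infty)$ of at most polynomial growth whose sublevel sets are convex and symmetric about zero.

For $H\succeq0$, consider the $(k+r)$-vector series
\begin{equation}\label{reduced}
\begin{pmatrix}y_t\\H^{1/2}W_t+\xi_t\end{pmatrix},
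\end{equation}
where $\{Z_t\}$ has spectral density $S$ and $\{\xi_t\}\sim\mathrm{WN}(0,I_r)$ is uncorrelated with it. Let $\Sigma(H)$ be the error covariance of the best linear predictor of $Y_0$ from \eqref{reduced} at times $t\leq0$. Thus $\Sigma(0)$ corresponds to forecasting the targets from their own past, and $\Sigma(H)$ decreases as $H$ increases. If one spectral density lies between $1-\delta$ and $1+\delta$ times another, so do the corresponding prediction error covariances. In particular, $\Sigma(H)$ is continuous in $H$.

The candidate forecast $\wh Y$ is computed in three steps. Let $T_0=T-\lfloor\sqrt T\rfloor$ and $J=\lceil\log\log T\rceil$.
\begin{enumerate}
\item With time taken modulo $T_0$, compute
\[
\wh\Gamma(h)=\frac1{T_0}\sum_{t=1}^{T_0}X_{t+h}X_t',\qquad \wh R(h)=\wh\Gamma(h)\wh\Gamma(0)^{-1}.
\]
Set $\wh R(h)=0$ if $\wh\Gamma(0)$ is singular.
\item Form the \emph{indices}
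\begin{equation}\label{indices}
(I_k,0)\,\wh R(h_1)\cdots\wh R(h_j)X_t,\qquad 0\leq j\leq J,\quad |h_i|\leq J .
\end{equation}
The index with $j=0$ is $y_t$. Let $x_t$ collect all indices at times $t,t-1,\dots,t-J$.
\item Regress $Y_t$ on $x_t$ over $T_0+J<t\leq T-\tau$ by minimum norm least squares. Let $\wh Y$ be the fitted value at $x_T$, replaced by zero if its norm exceeds $\log T$.
\end{enumerate}
There are $T^{o(1)}$ indices, so the computation takes polynomial time. It does not use $r$, $p$ or any model parameter. The indices are unchanged when $X_t$ is replaced by $AX_t$ with $A\in\mathcal A_d$. Hence the distribution of $\wh Y-Y_T$ does not depend on $A$.

\section{Solutions of the Nonlinear Matrix Equation}\label{s-nme}

In this section and the next, $\gamma<1$. Put $\alpha=(1-\gamma)/\gamma$ and
\begin{equation}\label{F}
M(H)=\int(\Psi+H)^{-1},\qquad F(H)=\alpha\big(M(H)^{-1}-H-I_r\big).
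\end{equation}
The matrix $M(H)$ is the error covariance in estimating $W_t$ from the entire series \eqref{reduced}. Equation \eqref{NME} is equivalent to $H=F(H)$.

\subsection{Case of One Factor}\label{s-one}

Take $k=r=p=\tau=1$ and a strong factor, so that $\Omega^{-1}\to0$. Write $y_t=\lambda f_t+\epsilon_{1t}$ and $f_t=\phi f_{t-1}+\eta_t$, with $f_t$ and $\epsilon_{1t}$ of unit variance. Then
\[
\Psi(\theta)=1+2b(\phi-\cos\theta),\qquad b=\frac{\phi}{(1+\lambda^2)(1-\phi^2)} .
\]
Since $\int(a-2b\cos\theta)^{-1}=(a^2-4b^2)^{-1/2}$, equation \eqref{NME} becomes the quadratic
\begin{equation}\label{quad}
(1+2\phi b+H)^2-4b^2=\Big(1+\frac H{1-\gamma}\Big)^2 .
\end{equation}
The Kalman filter gives $\Sigma(H)=1+\lambda^2s$, where $s>0$ solves
\[
s=1-\phi^2+\frac{\phi^2s}{1+\kappa s},\qquad \kappa=\lambda^2+(1+\lambda^2)H .
\]

If $\lambda\phi\neq0$, then \eqref{quad} has exactly one nonnegative root. For $\lambda=1$, $\phi=0.8$ and $\gamma=1/2$, it is $H\approx1.07$, and $\Sigma(H)\approx1.48$. For comparison, the error variance is $1.36$ with known parameters and $1.60$ from the past of the target alone.

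If $\lambda=0$, then $H=0$ is a root, and there is also a positive root exactly when $\gamma<2\phi^2/(1+\phi^2)$. Uniqueness can therefore fail. But here the factor is unrelated to the target, and both roots give the same $\Sigma(H)$.

\subsection{General Case}

The same pattern holds in every dimension. Define two iterations by
\begin{equation}\label{iter}
\uH_0=0,\qquad \oH_0=\alpha\Big(\int\Psi-I_r\Big),\qquad \uH_{m+1}=F(\uH_m),\qquad \oH_{m+1}=F(\oH_m).
\end{equation}
The next result is proved in Appendix \ref{a-nme}.

\begin{thm}\label{t-nme}
The sequence $\uH_m$ increases to the minimal positive semidefinite solution $\uH$ of \eqref{NME}, and $\oH_m$ decreases to the maximal one, $\oH$. If $\uH$ is nonsingular, then $\uH=\oH$. In all cases,
\[
\Sigma(\uH)=\Sigma(\oH).
\]
\end{thm}

\section{Dimension Reduction with Unknown Parameters}\label{s-red}

We show that every $\uH_m$ is a precision that can be extracted from the data, and that no $\oH_m$ can be beaten. Theorem \ref{t-nme} then closes the gap.

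\subsection{Iteration from Below and Construction of Indices}

Start by smoothing $W_t$ from the targets alone, and regress the result on $X_t$. The fitted combination of $X_t$ is a noisy measurement of $W_t$. It allows better smoothing, hence a better regression, and so on. After a correction for the reuse of the data, one round changes the precision from $H$ to $F(H)$. Smoothing uses time shifts and regression uses $\wh\Gamma(0)^{-1}$, so whatever the dynamics, the outcome is close to the span of \eqref{indices}. The precise statement is proved in Appendix \ref{a-upper}.

\begin{thm}\label{t-upper}
Let $\gamma<1$ and $A=I_d$. For every $m\geq1$ and $\delta>0$, there is a finite sum
\begin{equation}\label{beta}
\beta=\sum c_{h_1,\dots,h_j}(I_k,0)\,\wh R(h_1)\cdots\wh R(h_j),
\end{equation}
with nonrandom $r\times k$ coefficients not depending on $T$, that has the following property. Write $\beta X_t=\beta_ZZ_t+\beta_NN_t$. For all large $T$, with probability at least $1-\delta$,
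\[
\|\beta_Z-(0,\uH_m)\|+\|\beta_N\beta_N'-\uH_m\|\leq\delta .
\]
\end{thm}

After time $T_0$, the series $\beta X_t$ thus has nearly the second moments of $\uH_mW_t+\uH_m^{1/2}\xi_t$. For prediction, this is equivalent to the second component of \eqref{reduced} with $H=\uH_m$.

\subsection{Iteration from Above and a Least Favorable Prior}

Let $B$ be an $r\times(d-k)$ matrix with independent $N\big(0,[(1-\gamma)(d-k)]^{-1}\big)$ entries. Let the rows of $B_\perp$ be an orthonormal basis of the orthogonal complement of its row space. Draw $A\in\mathcal A_d$, independently of $\{e_t\}$, by setting
\begin{equation}\label{prior}
A^{-1}=\begin{pmatrix}I_k&0\\0&B\\0&B_\perp\end{pmatrix}.
\end{equation}
This places $W_t$ in random directions, in which the variance of $X_t$ is close to $1-\gamma$. That particular value makes a term of the log-likelihood expansion vanish; see \eqref{grad}. The following convolution theorem is proved in Appendix \ref{a-lower}.

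\begin{thm}\label{t-lower}
Let the model be Gaussian, let $\gamma<1$, and draw $A$ as in \eqref{prior}. Let $\wt Y$ be any sequence of forecasts, possibly randomized and possibly depending on $S_T$. Then every weak limit point of the distribution of $\wt Y-Y_T$ is the convolution of $N(0,\Sigma(\oH))$ with a probability distribution. Moreover, for every loss $\ell$,
\[
\liminf_{T\to\infty}\E\,\ell(\wt Y-Y_T)\geq\E\,\ell\big(N(0,\Sigma(\oH))\big).
\]
\end{thm}

\subsection{Connections to Message Passing and Random Matrices}

Monotone iteration to a maximal solution is classical for the NME $X+A'X^{-1}A=Q$ \citep{err}, where \citet{bpp} identified it with the innovations algorithm. The iteration behind Theorem \ref{t-upper} adapts orthogonal and vector approximate message passing \citep{mp,rsf}. Its analysis uses the conditioning technique of \citet{bolt} and a version of asymptotic freeness \citep{voic}. Viewing the data as a random subspace with planted vectors is also familiar \citep[e.g.][]{mw}. The indices \eqref{indices} are a noncommutative analogue of the Krylov sequence of partial least squares \citep{helland}; see \citet{kp} for related forecasts guided by a target.

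The recursion in the proof of Theorem \ref{t-lower} is in the spirit of the variational formulas of \citet{lehner}. Self-consistent equations have recently given sharp spectral thresholds in static multi-view and multi-index models \citep{dhl,ysl,kmp}. Those works concern the detection and recovery of hidden directions when the noise or design covariance is known. Here the covariance is unknown, the observations are serially dependent, and the lower bound is on the error distribution of an arbitrary forecast.

\section{Minimax Forecasting of DFMs}\label{s-main}

\subsection{Main Results}

Let $H_\gamma$ be the maximal solution of \eqref{NME} if $\gamma<1$, and let $H_\gamma=0$ if $\gamma\geq1$. The preceding results combine as follows; see Appendix \ref{a-main}.

\begin{thm}\label{t-main}
Let $\{X_t\}$ satisfy \eqref{canon}, \eqref{norm} and the Assumption. Let $\wh Y$ be the forecast of Section \ref{s-cand}.
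\begin{enumerate}
\item If the model is Gaussian, then for every loss $\ell$,
\[
\lim_{T\to\infty}\ \inf_{\wt Y}\sup_{A\in\mathcal A_d}\E\,\ell(\wt Y-Y_T)
=\lim_{T\to\infty}\ \sup_{A\in\mathcal A_d}\E\,\ell(\wh Y-Y_T)
=\E\,\ell\big(N(0,\Sigma(H_\gamma))\big).
\]
The infimum is over all forecasts, including those that use $r$ and $S_T$.
\item If the model is Gaussian, then $\wh Y-Y_T$ converges in distribution to $N(0,\Sigma(H_\gamma))$. The residual covariance of the regression defining $\wh Y$ converges in probability to $\Sigma(H_\gamma)$.
\item Whether or not the model is Gaussian, uniformly in $A\in\mathcal A_d$,
\[
\E(\wh Y-Y_T)(\wh Y-Y_T)'\preceq\Sigma(H_\gamma)+o(1)I_{k\tau}.
\]
\end{enumerate}
\end{thm}

Part 2 gives asymptotically valid prediction regions. By parts 1 and 3, $\tr\Sigma(H_\gamma)$ remains the minimax mean squared error when the supremum also runs over the distributions of the $e_{it}$, subject to fixed moment bounds that the Gaussian distribution meets.

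\begin{rem}\label{r-cond}
Let $\gamma<1$. Under \eqref{prior}, $r$ singular values of $A$ tend to $\sqrt{1-\gamma}$ and the others equal one. Apply Theorem \ref{t-lower} to $\min(\ell,c)$ and let $c\to\infty$. This shows that part 1 is unchanged if $A$ is restricted to have singular values in $[\sqrt{1-\gamma}-\delta,1]$, for any small $\delta>0$. For weak factors, the lower bound therefore holds even among DFMs with well-conditioned $\Sigma_\epsilon$.
\end{rem}

\subsection{Strong and Weak Factors}

For the DFM \eqref{DFM}, the series \eqref{reduced} is again a DFM, with the same factors and of dimension $k+r$. Its prediction error $\Sigma(H_\gamma)$ can be computed by the innovations algorithm as in \citet{bpp}. Their reduction thus survives when the parameters are unknown, but it must be applied to a different model.

The change is explicit. Let $V$ be the limiting residual covariance of $\bar f_t$ given $y_t$ in \eqref{core}, and standardize $W_t$ by $V^{-1/2}$. If $H_\gamma$ is nonsingular, the minimax risk is the risk with known parameters after the replacement
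\[
\lim\Omega^{-1}\quad\longmapsto\quad\lim\Omega^{-1}+V^{1/2}H_\gamma^{-1}V^{1/2}.
\]
Since $H_\gamma\preceq\oH_0$, the added term does not vanish even for strong factors. In Section \ref{s-one}, for instance, $\Lambda'\Sigma_\epsilon^{-1}\Lambda\to\infty$, yet the minimax error variance is about $1.48$ rather than $1.36$. The restrictions on $\Sigma_\epsilon$ in the theory of principal component forecasts therefore cannot simply be dropped, whatever forecasting method is used. For strong factors, the least favorable $\Sigma_\epsilon$ is nearly singular in $r$ directions.

\subsection{Connections to Reduced-Rank VAR Models}

Suppose $S$ is the spectral density of a VAR$(p)$ series, as it is for reduced-rank VAR models and for DFMs with strong factors. Then $\Psi+H$ is the spectral density of a moving average of order $p$. The innovations algorithm yields its polynomial $\Theta(z)$ and innovation covariance $\Sigma_0$. The matrix $M(H)$ is the variance of the VAR$(p)$ series with polynomial $\Theta(z)'$ and innovation covariance $\Sigma_0^{-1}$. Each step of \eqref{iter} thus calls for solving one system of the type studied by \citet{bpp}.

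The simplest example is the rank-one VAR$(1)$ model with $y_{t+1}=bW_t+\sigma u_{t+1}$, where $\{W_t\}$ and $\{u_t\}$ are independent standard Gaussian white noise series. Here $\Psi=1+b^2/\sigma^2$ and $F$ is constant. For $\gamma<1$ and $\tau=1$,
\[
H_\gamma=\frac{(1-\gamma)b^2}{\gamma\sigma^2},\qquad \Sigma(H_\gamma)=\sigma^2+\frac{\gamma\sigma^2b^2}{\gamma\sigma^2+(1-\gamma)b^2}.
\]
This is the limiting risk of the James--Stein predictor in \citet{dicker}. When $\Psi$ depends on $\theta$, the map $F$ is no longer constant and iteration becomes useful. Moving average terms also appear. In Section \ref{s-one}, the limiting series $\{Z_t\}$ is exactly a VAR$(1)$, but the predictor in \eqref{reduced} uses all lags, with weights decaying at the rate $|\phi|/(1+\kappa s)$.

\section{Conclusions}\label{s-conc}

We have found the exact cost of unknown loadings and unknown error covariance in forecasting DFMs and reduced-rank VARMA models whose dimension is proportional to the sample size. The problem reduces to prediction in a model of fixed dimension, determined by the NME \eqref{NME}. Iterating the equation from below constructs a forecast, iterating it from above bounds all forecasts, and the two limits give the same risk.

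The results concern a fixed number of targets and factors, and errors that are white noise as in \eqref{DFM}. They are asymptotic, and the tuning in Section \ref{s-cand} was chosen for the proofs. For a particular non-Gaussian distribution we prove only the upper bound, and a forecast that exploits the distribution may do better. We leave open the case where each component of the error has its own serial dependence.

\appendix

\section{Proof of Theorem \ref{t-nme}}\label{a-nme}

By a \emph{filter} we mean a continuous periodic matrix function $K$ with $K(-\theta)=\overline{K(\theta)}$. For an $r\times r$ filter with $\int K=0$, put
\begin{equation}\label{FK}
F_K(H)=\alpha\Big(\int(I+K)^*\Psi(I+K)+\int K^*HK-I\Big).
\end{equation}
Let $K_H=(\Psi+H)^{-1}M(H)^{-1}-I$, which has integral zero. Since $\int K^*HK=\int(I+K)^*H(I+K)-H$, completing the square gives
\[
F_K(H)=F(H)+\alpha\int(K-K_H)^*(\Psi+H)(K-K_H).
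\]
Hence $F(H)\preceq F_K(H)$, with equality at $K=K_H$. Each $F_K$ is affine and increasing, so $F$ is concave and increasing. Taking $K=0$ gives $F(H)\preceq\oH_0$. By \eqref{norm} and \eqref{Psi}, $M(0)\preceq\int S_{ww}=I$, so $F(0)\succeq0$. The two iterations are therefore monotone and bounded, and they enclose every positive semidefinite solution. By continuity, their limits are solutions.

Suppose $\uH$ is nonsingular. Choose $m$ with $\uH_m\succ0$, and let $t$ be the largest number in $[0,1]$ with $t\oH\preceq\uH$. The iterate $F^m$ is concave and increasing, so
\[
\uH=F^m(\uH)\succeq F^m(t\oH)\succeq t\oH+(1-t)\uH_m .
\]
If $t<1$, this contradicts the choice of $t$. Thus $\uH=\oH$.

In general, let $\uH x=0$ and $K=K_{\uH}$. Equation \eqref{NME} gives $M(\uH)^{-1}x=x$. Also,
\[
0=x'F(\uH)x=x'F_K(0)x+\alpha\int\|\uH^{1/2}Kx\|^2,
\]
and $F_K(0)\succeq F(0)\succeq0$. Hence $\uH Kx=0$ for all $\theta$. Since $(\Psi+\uH)(I+K)x=x$, we obtain
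\[
\Psi^{-1}x=(I+K)x,\qquad \uH\Psi^{-1}x=0 .
\]
It follows that $\int x'\Psi^{-1}x=x'x=\int x'S_{ww}x$. By \eqref{Psi}, $S_{yw}x=0$, and then $\uH S_{ww}x=\uH\Psi^{-1}x=0$.

The projection of $W_t$ on $\ker\uH$ is therefore uncorrelated, at all lags, with $y_t$ and with the complementary projection of $W_t$. With respect to $(\ker\uH)^\perp\oplus\ker\uH$, the function $\Psi$ and all the iterates \eqref{iter} are block diagonal, and $F$ acts on each block separately. By the nonsingular case, the first blocks of $\uH$ and $\oH$ agree. The second block does not affect the prediction of the targets. Hence $\Sigma(\uH)=\Sigma(\oH)$. $\blacksquare$

\section{Two Lemmas on the Row Space of the Data}\label{a-row}

In this appendix the model is Gaussian, $\gamma<1$ and $A=I_d$. Limits of random quantities are in probability. Let $\sX,\sZ,\sy,\sW,\sN$ be the matrices with columns $X_t/\sqrt T$, $Z_t/\sqrt T$ and so on, for $t=1,\dots,T$. Operators on $\bR^T$ act on rows from the right. Let $L$ be the circular shift, so that $(uL^h)_t=u_{t+h}$.

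Let $P$ and $\Pi$ be the orthogonal projections on the row spaces of $\sX$ and $\sZ$. Given $\sZ$, the matrix $P-\Pi$ is a uniformly distributed projection of rank $d-k-r$ on the range of $I-\Pi$. Define $Q=P-\Pi-\gamma(I-\Pi)$. Then
\begin{equation}\label{Q}
P-\gamma I=(1-\gamma)\Pi+Q,\qquad Q^2=(1-2\gamma)Q+\gamma(1-\gamma)(I-\Pi).
\end{equation}
Call a row $u$ a \emph{seed} if it is a function of $\sZ$ and $\|u\|=O_P(1)$. Bounded nonrandom rows are seeds.

\begin{lem}\label{l-free}
For seeds $u,v$, fixed $j\geq0$ and fixed nonzero integers $h_1,\dots,h_j$,
\[
uQL^{h_1}Q\cdots L^{h_j}Qv'\to0 .
\]
\end{lem}

\noindent\textit{Proof}: Since $\Pi Q=0$, we may assume $u\Pi=0$ and $\|u\|=1$. Put $u_0=u$, $g_i=u_iQ$ and $u_{i+1}=g_iL^{h_{i+1}}$. On an enlarged probability space, we construct standard Gaussian rows $z_0,\dots,z_j$, independent of each other and of $\sZ$, such that
\begin{equation}\label{fresh}
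\big\|g_i-(\gamma(1-\gamma))^{(i+1)/2}z_i/\sqrt T\big\|\to0 .
\end{equation}
The lemma follows because $z_jv'/\sqrt T\to0$.

Suppose $z_0,\dots,z_{i-1}$ have been constructed. Condition on $\sZ$ and on $u_lP$ and $z_l$ for $l<i$. This determines $u_i$, and also the $P$-invariant space $\mathcal E$ spanned by the rows of $\sZ$ and by $u_l,g_l$, $l<i$. The conditional distribution of $P$ is invariant under rotations fixing $\mathcal E$ pointwise. Hence $P$ restricted to $\mathcal E^\perp$ is a uniformly distributed projection of rank $d-O(1)$.

By \eqref{fresh} and $\tr L^{h_l}=0$, the rows $u_0,g_0,u_1,\dots,g_{i-1},u_i$ are asymptotically orthogonal to each other and to the row space of $\sZ$. Their norms have positive limits. So $\|u_i-\wt u\|\to0$, where $\wt u$ is the projection of $u_i$ on $\mathcal E^\perp$. Now
\[
\wt uP=b\wt u+\sqrt{b(1-b)}\,\|\wt u\|\,\omega,
\]
where $b$ has a beta distribution concentrating at $\gamma$, and $\omega$ is uniform on the unit sphere of $\mathcal E^\perp\cap\wt u^\perp$. Using independent auxiliary variables, write $\omega$ as the normalized projection of a standard Gaussian row $z_i$ that is independent of the conditioning variables. The codimension is bounded, so $\|\omega-z_i/\sqrt T\|\to0$. As $\wt uQ=\wt uP-\gamma\wt u$, this proves \eqref{fresh}. $\blacksquare$

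\medskip
A \emph{noise row} is a finite sum of rows $uQL^{h_1}Q\cdots L^{h_j}Q$ as in the lemma. An \emph{admissible row} is a seed plus a finite sum of rows $gL^h$, with $g$ a noise row and $h\neq0$. We close both classes under approximation: a row also belongs to a class if, for each $\delta>0$, it is within $\delta$ of a member with probability at least $1-\delta$ for large $T$. The same names are used for matrices with a fixed number of such rows.

For a filter $K$, let $K*v$ be obtained by multiplying the discrete Fourier transform of $v$ by $K$. If $K=\sum_hK_he^{ih\theta}$, then $K*v=\sum_hK_hvL^h$. This operation has norm at most $\sup_\theta\|K(\theta)\|$. By Fej\'er's theorem, each filter is a uniform limit of trigonometric polynomials with the same integral. Lemma \ref{l-free} therefore gives the following rules.
\begin{itemize}
\item[(R1)] If $g,g_1$ are noise matrices, $u$ is a seed and $K,K_1$ are filters, then
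\[
(K*g)u'\to0,\qquad (K*g)(K_1*g_1)'=\int K\,gg_1'\,K_1^*+o_P(1).
\]
If $\int K=0$, then $K*g$ is admissible.
\item[(R2)] If $v,v_1$ are admissible, then $vQ$ is a noise matrix, $vQv_1'\to0$, and
\[
(vQ)(v_1Q)'=\gamma(1-\gamma)\,v(I-\Pi)v_1'+o_P(1).
\]
\end{itemize}
Indeed, the lemma says that $gL^hu'\to0$ for all $h$, and that $gL^hg_1'\to0$ for $h\neq0$. This gives (R1) and $vQv_1'\to0$. The last formula follows from \eqref{Q}.

\begin{lem}\label{l-coef}
Let the row $v$ be a function of $(\sZ,P)$ with $\|v\|=O_P(1)$. Write $vP=\beta_Z\sZ+\beta_N\sN$. Then
\[
\|\beta_Z\sZ-v\Pi\|\to0,\qquad \|\beta_N\|^2=\frac{v(P-\Pi)v'}{1-\gamma}+o_P(1).
\]
\end{lem}

\noindent\textit{Proof}: Condition on $(\sZ,P)$, and let the rows of $O$ be an orthonormal basis of the range of $P-\Pi$. Write $\sN(I-\Pi)=GO$. The square matrix $G$ is orthogonally invariant on both sides, and $TGG'$ is standard Wishart of dimension $d-k-r$ with $T-k-r$ degrees of freedom. Hence so is $TG'G$. Since $\beta_N=vO'G^{-1}$, the variable $\|\beta_N\|^2$ is distributed as $T\|vO'\|^2/\chi^2_{T-d+1}$. This gives the second claim.

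Next, $v\Pi-\beta_Z\sZ=\beta_N\sN\Pi$. Given $\sZ$, the matrix $\sN\Pi$ is independent of $\sN(I-\Pi)$, and hence of $\beta_N$. So $\|\beta_N\sN\Pi\|^2$ is distributed as $\|\beta_N\|^2\chi^2_{k+r}/T$, which tends to zero. $\blacksquare$

\section{Proof of Theorem \ref{t-upper}}\label{a-upper}

Since $d/T_0\to\gamma$, we write $T$ for $T_0$ in this appendix.

\medskip
\noindent\textit{The Gaussian case}: We construct matrices $\sU_m=\uH_m\sW+g_m$, where $g_m$ is a noise matrix with $g_mg_m'\to\uH_m$. Start with $\sU_0=0$. Given $\sU_m$, write $H=\uH_m$ and $M=M(H)$, and define
\begin{equation}\label{step}
\sV=M^{-1}(\Psi+H)^{-1}*\big(\sU_m-(S^{-1})_{wy}*\sy\big)-\sU_m,\qquad \sU_{m+1}=\gamma^{-1}\sV(P-\gamma I).
\end{equation}
The matrix $\sV$ is a seed plus $K_H*g_m$, so it is admissible.

The circular sample autocovariances of $\sZ$ converge to those given by $S$. By (R1), inner products of filtered versions of $\sZ$ and $\sU_m$ then converge to the corresponding covariances for $Z_t$ and $U_t=HW_t+H^{1/2}\xi_t$. The counterpart of $\sV$ is $V_t=M^{-1}\wh W_t-U_t$, where $\wh W_t$ is the best linear estimate of $W_t$ from the entire series $(y,U)$. Its error has covariance $M$ and is orthogonal to $y$ and $U$. By \eqref{norm},
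\[
\E\wh W_ty_t'=0,\quad \E\wh W_tW_t'=\E\wh W_t\wh W_t'=I-M,\quad \E\wh W_tU_t'=H,\quad \E U_tU_t'=H^2+H.
\]
With $\Delta=M^{-1}-H-I$, it follows that $\sV\sy'\to0$, $\sV\sW'\to\Delta$ and $\sV\sV'\to\Delta^2+\Delta$. Therefore
\begin{equation}\label{V}
\|\sV\Pi-\Delta\sW\|\to0,\qquad \sV(I-\Pi)\sV'\to\Delta .
\end{equation}
By \eqref{Q}, $\sU_{m+1}=\alpha\sV\Pi+\gamma^{-1}\sV Q$. The first term is $\alpha\Delta\sW+o_P(1)$. By (R2), the second is a noise matrix whose Gram matrix tends to $\alpha\Delta$. Since $\alpha\Delta=\uH_{m+1}$, the induction is complete.

Define $\beta$ by $\beta\sX=\alpha\sV P$. By (R2) and \eqref{V}, $\sV(P-\Pi)\sV'\to\gamma\Delta$. Lemma \ref{l-coef}, applied to linear combinations of the rows of $\sV$, gives
\begin{equation}\label{betalim}
\beta_Z\to(0,\uH_{m+1}),\qquad \beta_N\beta_N'\to\frac{\alpha^2\gamma}{1-\gamma}\Delta=\uH_{m+1}.
\end{equation}
Finally, replace the finitely many filters used in \eqref{step} by close trigonometric polynomials. This changes $\sV$ by an arbitrarily small multiple of $\|\sy\|_F$. By Lemma \ref{l-coef}, \eqref{betalim} then holds up to an arbitrarily small error. The new $\sV P$ is a finite combination, with constant coefficients, of the matrices
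\[
\sy L^{h_1}P\cdots L^{h_j}P=(I_k,0)\wh R(h_1)\cdots\wh R(h_j)\sX,
\]
where we used $\sX L^hP=\wh R(h)\sX$. So the new $\beta$ has the form \eqref{beta}.

\medskip
\noindent\textit{The general case}: We compare with the Gaussian model that has the same $C_j$ and $D$, using Lindeberg's method \citep[cf.][]{chat}. Let $\se=(e_{it}/\sqrt T)$, $1\leq t\leq T$. We use the following consequence of the eigenvalue rigidity theorem of \citet{bekyy}. Suppose a matrix of this size has independent entries of mean zero and variance $1/T$, whose standardized moments of each order are bounded. Then, for any $\delta,c>0$, its extreme singular values are within $\delta$ of $1\pm\sqrt\gamma$ with probability $1-O(T^{-c})$. This is uniform given the moment bounds. In particular, its norm has bounded moments of each order.

First consider finitely many forms $u'\se M_1\se'M_2\cdots v$ of fixed length, with nonrandom vectors and matrices of bounded norm. Let $\Phi(\se)$ be a bounded function of these forms with bounded derivatives up to order three. Let $z_{it}$ be independent standard Gaussian variables, and let $\se(s)$ have entries $(\sqrt s\,e_{it}+\sqrt{1-s}\,z_{it})/\sqrt T$. Then
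\[
\frac d{ds}\E\Phi(\se(s))=\frac1{2\sqrt T}\sum_{i,t}\E\Big[\Big(\frac{e_{it}}{\sqrt s}-\frac{z_{it}}{\sqrt{1-s}}\Big)\partial_{it}\Phi(\se(s))\Big].
\]
Expand $\partial_{it}\Phi$ in the $(i,t)$ entry about zero. The constant and linear terms contribute nothing, since the first two moments of $e_{it}$ and $z_{it}$ agree. With $b=1+\|\se(s)\|+\max_{i,t}(|e_{it}|+|z_{it}|)$, we get
\begin{equation}\label{lind}
\Big|\frac d{ds}\E\Phi(\se(s))\Big|\leq\frac{C}{T^{3/2}\sqrt{s(1-s)}}\,\E\Big[b^3\sum_{i,t}\sup|\partial_{it}^3\Phi|\Big].
\end{equation}
The supremum is over values of the $(i,t)$ entry between zero and its actual value.

Each term in a derivative of positive order of one of the forms contains two factors of a special kind. One is coordinate $i$ or $t$ of a partial product starting at $u'$. The other is coordinate $i$ or $t$ of a partial product ending at $v$. All remaining factors are at most $Cb^C$. The partial products are finitely many vectors of norm at most $Cb^C$, and varying one entry moves them by at most $Cb^CT^{-1/2}$. Summing their squared coordinates over $i$ and $t$ gives
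\[
\sum_{i,t}\sup|\partial^3_{it}\Phi|\leq Cb^CT .
\]
Since $\E b^C=T^{o(1)}$, integrating \eqref{lind} shows that $\E\Phi(\se(1))-\E\Phi(\se(0))\to0$.

By \eqref{linear}, $\sN=D\se$, and $\sZ$ differs from $\sum_{j\leq l}C_j\se L^{-j}$ by a matrix of expected squared Frobenius norm $O(\varrho^{2l}+l/T)$. Also $\wh\Gamma(h)=\sX L^h\sX'$, and $\|\sX\|\leq C$ with probability tending to one. By polynomial approximation, the comparison extends to the upper left $(k+r)\times(k+r)$ blocks of fixed products of matrices $\wh\Gamma(h)$ and $\psi(\wh\Gamma(0))$, with $\psi$ continuous.

To allow $\psi(x)=1/x$, we bound the smallest eigenvalue of $\wh\Gamma(0)$. The following statements hold with probability tending to one, for all unit vectors $x=(x_1',x_2')'$ partitioned as in \eqref{canon}. In the Gaussian model,
\[
\|x'\sX\|\geq\|x_2'\sN(I-\Pi)\|\geq c\|x_2\|,\qquad \|x'\sX\|\geq c\|x_1\|-C\|x_2\|,
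\]
so $\wh\Gamma(0)\succeq c_0I$ for some $c_0>0$. Take a continuous $\psi\geq0$ equal to one on $[0,c_0/2]$ and zero on $[c_0,\infty)$. By the comparison, the upper left block of $\psi(\wh\Gamma(0))$ tends to zero in the general model too. There,
\[
\|x'\sX\|\geq\|x_2'D\se\|-\|x_1'\sZ\|\geq c\|x_2\|-C\|x_1\|.
\]
An eigenvector with a sufficiently small eigenvalue would thus have $\|x_1\|$ bounded away from zero. It would contribute $\|x_1\|^2$ to the trace of that block, which is impossible. So the spectrum of $\wh\Gamma(0)$ is bounded away from zero in both models.

The comparison therefore applies to $\beta_Z$ and to $\beta_N\beta_N'=\beta\beta'-\beta_Z\beta_Z'$, for the sum \eqref{beta} constructed in the Gaussian case. A smooth cutoff function transfers the conclusion, with $2\delta$ in place of $\delta$. $\blacksquare$

\section{Proof of Theorem \ref{t-lower}}\label{a-lower}

We shift the unobserved pair $(B,Y_T)$ while keeping the data fixed, and show that the shifts form an asymptotically Gaussian experiment. Any randomization is carried along as part of the data. Fix $m\geq0$.

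\medskip
\noindent\textit{Step 1: the joint density}. Let $\mathbb X$ be the unscaled $(d-k)\times T$ matrix of observations other than the targets. Then $B\mathbb X=\sqrt T\,\sW$ and $B_\perp\mathbb X=\sqrt T\,\sN$. The row space of the data is that of $(\sZ',\sN')'$, so $P$ is observed and Appendix \ref{a-row} applies. Let $p$ be the Gaussian density of $(y_{1:T},W_{1:T},Y_T)$. A change of variables, with Jacobian $\det(BB')^{T/2}$, shows that $(y_{1:T},\mathbb X,B,Y_T)$ has density
\begin{equation}\label{joint}
\pi\ \propto\ p(y_{1:T},B\mathbb X,Y_T)\exp\Big\{-\frac12\|\mathbb X\|_F^2+\frac T2\,\varphi\Big(BB',\frac{B\mathbb X\mathbb X'B'}T\Big)\Big\},
\end{equation}
where
\[
\varphi(G_1,G_2)=\log\det G_1+\tr(G_1^{-1}G_2)-(1-\gamma)\frac{d-k}T\tr G_1 .
\]
The arguments of $\varphi$ in \eqref{joint} converge to $(1-\gamma)^{-1}I_r$ and $I_r$. At these arguments,
\begin{equation}\label{grad}
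\nabla_1\varphi\to\big[(1-\gamma)-(1-\gamma)^2-\gamma(1-\gamma)\big]I_r=0,\qquad \nabla_2\varphi\to(1-\gamma)I_r .
\end{equation}

For $w\in\bR^{r\times T}$ and $a\in\bR^{k\tau}$, let $q(w,a)$ be the quadratic form of $-2\log p$ evaluated at $(0,w,a)$. Its eigenvalues are bounded away from zero and infinity. For every $\delta>0$ and large $T$, the covariance of $Z_{1:T}$ differs from the circular filter $S$ by a bounded matrix of bounded rank plus a matrix of norm at most $\delta$. This follows by approximating $S$ by a trigonometric polynomial. The property passes to inverses, and including $Y_T$ adds only a term of bounded rank. Thus the form $q(w,0)-\tr[w(\Psi*w)']$ has the same property. By (R1), for a nonrandom bounded $u$ and a finite sum $w$ of filtered noise matrices,
\begin{equation}\label{qsplit}
q(u+w,a)=q(u,a)+\tr[w(\Psi*w)']+o_P(1).
\end{equation}

\medskip
\noindent\textit{Step 2: a direction in the row space of the data}. The form $q(u,a)+\tr(u'\oH_mu)$ is the conditional precision of $(W_{1:T},Y_T)$ given $y_t$ and $\oH_m^{1/2}W_t+\xi_t$, $1\leq t\leq T$, for Gaussian $\xi_t$. Let $u_0$ minimize it over $u$. Then $u_0$ is nonrandom, bounded and linear in $a$, and the minimum is the conditional precision of $Y_T$. The comparison of spectral densities in Section \ref{s-cand} and the convergence of finite-past predictors give
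\begin{equation}\label{min}
q(u_0,a)+\tr(u_0'\oH_mu_0)\to a'\Sigma(\oH_m)^{-1}a .
\end{equation}

In the notation of Appendix \ref{a-nme}, let $K_j=K_{\oH_{m-j-1}}$ for $0\leq j<m$, and let $K_m=0$. Define
\[
g_j=\gamma^{-1}u_j(P-\gamma I),\qquad u_{j+1}=K_j*g_j,\qquad j=0,\dots,m,
\]
and
\[
w=\gamma^{-1}\sum_{j=0}^mu_jP=\sum_{j=0}^m(u_j+g_j)=u_0+\sum_{j=0}^m(I+K_j)*g_j .
\]
The matrix $w$ is a function of the data, is linear in $a$, and satisfies $w=wP$.

Since $u_0\sZ'=O_P(T^{-1/2})$, we have $u_0\Pi\to0$. By induction, using \eqref{Q}, (R1) and (R2), each $u_j$ is admissible with $u_j\Pi\to0$, and $g_j=\gamma^{-1}u_jQ+o_P(1)$ is a noise matrix. In particular, $w\Pi\to0$. The same rules give $g_iu_j'\to0$ and
\[
g_ig_j'=\alpha\,u_iu_j'+o_P(1),\qquad u_{i+1}u_{j+1}'=\int K_i\,g_ig_j'\,K_j^*+o_P(1).
\]
As $u_0u_j'\to0$ for $j\geq1$, all these products vanish in the limit when $i\neq j$. Put $\Xi_j=u_ju_j'$. Then
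\[
\Xi_{j+1}=\alpha\int K_j\Xi_jK_j^*+o_P(1),\qquad (1-\gamma)\|w\|_F^2=\alpha\sum_{j=0}^m\tr\Xi_j+o_P(1).
\]
Together with \eqref{qsplit} and \eqref{FK}, this yields
\[
q(w,a)-(1-\gamma)\|w\|_F^2=q(u_0,a)+\sum_{j=0}^m\tr\big[\Xi_jF_{K_j}(0)\big]+o_P(1).
\]
For $j<m$ we have $\oH_{m-j}=F_{K_j}(\oH_{m-j-1})$, and hence
\[
\tr\big[\Xi_jF_{K_j}(0)\big]=\tr\big[\Xi_j\oH_{m-j}\big]-\tr\big[\Xi_{j+1}\oH_{m-j-1}\big]+o_P(1).
\]
Also $F_{K_m}(0)=\oH_0$. The sum telescopes to $\tr[\Xi_0\oH_m]$, and \eqref{min} gives
\begin{equation}\label{info}
q(w,a)-(1-\gamma)\|w\|_F^2\to a'\Sigma(\oH_m)^{-1}a .
\end{equation}

\medskip
\noindent\textit{Step 3: the shift}. Write $w=c_a\,y_{1:T}+b_a\mathbb X$. The coefficients $c_a,b_a$ are functions of the data and are linear in $a$. We have $\mathbb X=\sqrt T\,(B'(BB')^{-1}\sW+B_\perp'\sN)$ and $w\Pi\to0$. Lemma \ref{l-coef} therefore gives $\sqrt T\,c_a\to0$ and
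\begin{equation}\label{small}
\sqrt T\,b_aB'\to0,\qquad \sqrt T\,\|b_a\|=O_P(1),\qquad \|b_a\mathbb X-w\|\to0 .
\end{equation}
Let $\sigma_a$ be the map that fixes the data and sends $(B,Y_T)$ to $(B+b_a,Y_T+a)$. It preserves Lebesgue measure, and its inverse is $\sigma_{-a}$. Hence $\pi\circ\sigma_a$ is the density of a probability measure $\bP_a$. Put $\lambda_a=\log(\pi\circ\sigma_a/\pi)$.

Under $\sigma_a$, each argument of $\varphi$ changes by a term linear in $a$ and a term quadratic in $a$. By \eqref{small} and $w\sW'\to0$, the linear terms are $o_P(T^{-1/2})$. The quadratic terms are $b_ab_a'=O_P(T^{-1})$ and $(ww'+o_P(1))/T$. The remainder in the first-order Taylor expansion of $T\varphi/2$ is thus $o_P(1)$. By \eqref{grad}, $T\varphi/2$ changes by a term linear in $a$ plus $(1-\gamma)\|w\|_F^2/2+o_P(1)$. Similarly, $\log p$ changes by a term linear in $a$ minus $q(w,a)/2+o_P(1)$. By \eqref{info}, there is a random vector $s_T$ such that, under $\bP_0$ and for every $a$,
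\begin{equation}\label{LAN}
\lambda_a=a's_T-\tfrac12a'\Sigma(\oH_m)^{-1}a+o_P(1).
\end{equation}

Since $\E_0e^{\lambda_a}=\E_0e^{\lambda_{-a}}=1$, Markov's inequality shows that $s_T$ is tight. The distribution of $\lambda_a$ under $\bP_a$ is that of $-\lambda_{-a}$ under $\bP_0$, so it is tight too. Hence $e^{\lambda_a}$ is uniformly integrable under $\bP_0$. Any weak limit point $s$ of $s_T$ then satisfies $\E e^{a's}=\exp\{a'\Sigma(\oH_m)^{-1}a/2\}$ for all $a$. So $s_T$ converges in distribution to $N(0,\Sigma(\oH_m)^{-1})$.

\medskip
\noindent\textit{Step 4: conclusion}. We use the H\'ajek--Le Cam convolution and minimax theorems \citep[Theorems 3.11.2 and 3.11.5]{vw} in the following form. Suppose $\log(d\bP_a/d\bP_0)=a's_T-a'\Sigma^{-1}a/2+o_P(1)$ for every $a$, with $s_T$ asymptotically $N(0,\Sigma^{-1})$. Suppose $\wh a$ is a statistic such that the distribution of $\wh a-a$ under $\bP_a$ does not depend on $a$. Then every weak limit point of this distribution has $N(0,\Sigma)$ as a convolution factor, and $\liminf\E_0\ell(\wh a)\geq\E\,\ell(N(0,\Sigma))$ for every loss $\ell$.

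Take $\wh a=\wt Y-Y_T$. The forecast depends only on the data, so $\wh a\circ\sigma_a=\wh a-a$. Since $\sigma_a$ carries $\bP_a$ to $\bP_0$, the hypothesis holds. This proves the theorem with $\oH_m$ in place of $\oH$. Now let $m\to\infty$. The bound on the risk follows from Fatou's lemma, and the convolution statement from L\'evy's continuity theorem. $\blacksquare$

\section{Proof of Theorem \ref{t-main}}\label{a-main}

\noindent\textit{Step 1: the lower bound}. For $\gamma<1$, the lower bound in part 1 follows from Theorem \ref{t-lower}, since a supremum over $A$ is at least an average. For $\gamma\geq1$, fix $\gamma_0<1$. Use the prior \eqref{prior} on the first $\lfloor\gamma_0T\rfloor$ components, and let the remaining components be coordinates of $N_t$. These act only as randomization, so the lower bound holds with $H_{\gamma_0}$. As $\gamma_0\uparrow1$, we have $\alpha\to0$ and hence $H_{\gamma_0}\to0$.

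\medskip
\noindent\textit{Step 2: the final regression}. We may take $A=I_d$. Let $\mathcal F$ be generated by $e_t$, $t\leq T_0$. The coefficients of the indices are $\mathcal F$-measurable. Choose an $\mathcal F$-measurable matrix $O$ with a nonrandom number $T^{o(1)}$ of orthonormal rows, whose span contains their coefficients on $N_t$. Let $v_t$ collect $Z_{t-j}$ and $ON_{t-j}$ for $0\leq j\leq J$. Then $x_t=Gv_t$ for an $\mathcal F$-measurable matrix $G$.

Define $(Y_t^\circ,v_t^\circ)$ by replacing $e_t$, $t\leq T_0$, with independent copies in \eqref{linear}, keeping $O$ unchanged. For $t>T_0$, this leaves $N_t$ unchanged and changes $Z_t$ by $O(\varrho^{t-T_0})$ in every $L^p$. Given $\mathcal F$, the series $(Y_t^\circ,v_t^\circ)$ has a time-invariant covariance matrix $\mathcal C$. Its eigenvalues lie between two positive constants, because the spectral density $\mathrm{diag}(S_T,I)$ has this property.

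Let $n\sim\sqrt T$ be the sample size of the regression. Each sample second moment of $(Y^\circ_t,v^\circ_t)$ is conditionally a quadratic form in independent variables, with a coefficient matrix of Frobenius norm $O(n^{-1/2})$. Its conditional variance is therefore $O(1/n)$. The sample second moment matrix $\wh{\mathcal C}$ of $(Y_t,v_t)$ thus satisfies $\E\|\wh{\mathcal C}-\mathcal C\|_F^2\leq T^{-1/2+o(1)}$. Hence
\begin{equation}\label{good}
\|\wh{\mathcal C}-\mathcal C\|\leq T^{-1/8}\quad\text{with probability at least }1-T^{-1/4+o(1)} .
\end{equation}

Let $\wh Y^\circ$ be the best linear predictor of $Y_T^\circ$ from $Gv_T^\circ$, conditionally on $\mathcal F$. Let $\Sigma^\circ$ be its conditional error covariance, which is bounded. Both $\wh Y^\circ$ and $Y_T^\circ$ are conditionally linear forms in independent variables with bounded variance, so they have bounded moments of each order.

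On the event \eqref{good}, write the sample and population regressions in an orthonormal basis of the row space of $G$. Their coefficients and residual covariances then differ by $O(T^{-1/8})$. Also, $\|v_T\|$ is $T^{o(1)}$ in every $L^p$. On this event, the fitted value minus $\wh Y^\circ$ thus tends to zero in every $L^p$, and the truncation at $\log T$ has a vanishing effect. Off this event, $\|\wh Y\|\leq\log T$. Consequently,
\begin{equation}\label{Lp}
(\wh Y-Y_T)-(\wh Y^\circ-Y_T^\circ)\to0\quad\text{in every }L^p .
\end{equation}

\medskip
\noindent\textit{Step 3: the upper bound}. Let $\gamma<1$ and $\delta>0$. By Theorem \ref{t-nme}, there is an $m$ with $\Sigma(\uH_m)\preceq\Sigma(H_\gamma)+\delta I$. Choose a linear predictor from finitely many lags of $(y_t,\uH_mW_t+\uH_m^{1/2}\xi_t)$ whose error covariance is at most $\Sigma(H_\gamma)+2\delta I$. Apply its coefficients to $(y_t,\beta X_t)$, with $\beta$ from Theorem \ref{t-upper} at a sufficiently small tolerance. For large $T$ the result is a linear function of $x_t$, since $J\to\infty$. Evaluated at $Gv_T^\circ$, it has conditional error covariance at most $\Sigma(H_\gamma)+3\delta I$ with probability at least $1-\delta$. Therefore
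\begin{equation}\label{upper}
\Sigma^\circ\preceq\Sigma(H_\gamma)+o_P(1)I .
\end{equation}
For $\gamma\geq1$, the same follows by using only the lags of $y_t$. Taking expectations and using \eqref{Lp} proves part 3.

\medskip
\noindent\textit{Step 4: the Gaussian case}. The risk of $\wh Y$ does not depend on $A$. Step 1 with squared error loss and \eqref{Lp} therefore give $\liminf\E\tr\Sigma^\circ\geq\tr\Sigma(H_\gamma)$. Together with \eqref{upper} and the boundedness of $\Sigma^\circ$, this forces $\Sigma^\circ\to\Sigma(H_\gamma)$ in probability. Given $\mathcal F$, the error $\wh Y^\circ-Y_T^\circ$ is $N(0,\Sigma^\circ)$, so part 2 follows from Step 2. All moments of $\wh Y-Y_T$ are bounded, so its risk converges to $\E\,\ell(N(0,\Sigma(H_\gamma)))$ for every loss. With Step 1, this proves part 1. $\blacksquare$

\end{document}
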